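# Operator Transfer Learning at the Minimax Rate with a Bounded Target Sample and Many Small Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a solution operator with help from source systems whose governing equations differ from the target equation by a few terms of a known library. The existing theory gives the pooled rate when there are finitely many large sources, the target sample grows polynomially with the total sample, and the sources satisfy a richness condition. We show that a bounded target sample suffices. Under a tail condition on the differentiated noise, or under fast spectral decay, the sources may also be arbitrarily numerous and of logarithmic size. When richness fails, the same estimator pays one additional parametric term. The estimator eliminates the source coefficients exactly through determinant moments, and it learns the instrument of each source from all the sources. Lower bounds show that both rates are optimal, including their dependence on the confidence level, and that logarithmic source sizes are necessary.

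## 1 Introduction

A learned solution operator predicts the response of a physical system to new forcings without a new experiment or simulation. Training it requires data, and a system that has just been configured has produced very little. Records from related systems are often available, although they may be scattered over many configurations with only a few runs each.

Li, Li and Tan (2026), henceforth LLT, proposed a model for this situation. Each of $m$ source equations equals the target equation plus a sparse combination of known operators. Let $n_0$ and $N$ be the target and total sample sizes, and let the prediction spectrum decay like $k^{-2\beta}$ with $\beta>1/2$. After a fixed number $K$ of refits, their estimator has squared prediction error at most
$$
C_K\Big\{(t/N)^{\frac{2\beta}{2\beta+1}}+(t/n_0)^{\frac{2^{K+1}\beta}{2\beta+1}}\Big\}\tag{1}
$$
with probability $1-Ce^{-t}$ (their Theorem 2, Corollary 4 and Theorem 5).

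This result leaves three gaps. First, (1) reaches the pooled rate only if $n_0$ grows like a power of $N$. Second, it requires $m$ fixed and each source of size comparable to $N$. For growing $m$, their Corollary 3 gives at best $(mt/N)^{2\beta/(2\beta+1)}$, which is the rate of one source of average size. Third, it requires source richness. Without richness, LLT prove a lower bound of order $1/n_0$ but no matching upper bound. This paper addresses all three with one estimator.

### 1.1 Our contributions

- *The pooled rate with no calibration remainder.* Under source richness we obtain the error $C(t/N)^{2\beta/(2\beta+1)}$ as soon as $n_0\ge Ct$, however large $N$ is.

- *Full pooling of many small sources.* Source $j$ needs only $n_j\gtrsim t+\log(mp)$ observations, where $p$ is the library size. The rate is free of $m$ and $p$. The number of sources is unrestricted if $\beta\ge3/2$ or if the differentiated noise is sub-Gaussian, as it is in both examples of LLT. Otherwise it may grow up to $(N/t)^{(4\beta-2)/(2\beta+1)}$.

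- *The minimax rate without richness.* The same estimator has error $C\{(t/N)^{2\beta/(2\beta+1)}+t/n_0\}$ when richness fails. It does not need to know which case holds.

- *Matching lower bounds.* Both rates are optimal in $N$, $n_0$ and $t$, and $n_0\gtrsim t$ is necessary. If $n_0$ is bounded and the sources have size $o(\log m)$, no polynomial rate is possible.

Our basic assumptions follow from those of LLT once two norm bounds on the hypothesis space are imposed (Proposition 3).

### 1.2 Related work

**Transfer and multi-task learning.** The model, the instrumental use of the forcing, the richness condition and both examples below are due to LLT. Huang et al. (2023) obtain optimal rates for linear regressions with sparse additive differences. Weihs and Schaeffer (2026) and Chemlal et al. (2026) study multi-task operator learning through shared architectures or representations. In our setting the tasks are linked through their inverses, so the differences between solution operators are neither sparse nor linear in the source coefficients.

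**Incidental parameters.** With many small sources, the source coefficients are incidental parameters. Exact elimination of such parameters is the aim of functional differencing (Bonhomme, 2012). Bonhomme, Jochmans, Newey and Weidner (2026) use determinants of independent copies in constructing higher-order orthogonal moments. Our determinant moment belongs to this line of ideas. Here it must be controlled uniformly over an infinite-dimensional parameter.

**Instrumental variables with many environments.** Products of moments from independent subsamples go back to split-sample instrumental variables (Angrist and Krueger, 1995). Bibaut, Kallus and Lal (2024) develop a nonparametric version for many small experiments. We use such products only to learn instruments, for which constant accuracy is enough. This keeps their variance out of the pooled rate.

**Other tools.** We amplify confidence by the median rule of Hsu and Sabato (2016). Our lower bound on source sizes uses moment matching (Cai and Low, 2011; Wu and Yang, 2020). It is related to the estimation of a null location studied by Kotekal and Gao (2024).

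### 1.3 Organization and notation

**Organization.** The model and estimator are in Section 2, the results in Section 3, and their limitations in Section 4. Appendix A proves the main results using the lemmas of Appendix B. Appendix C checks the assumptions.

**Notation.** The Orlicz norms are $\|\cdot\|_{\psi_1}$ and $\|\cdot\|_{\psi_2}$. The norm of a multilinear form on Hilbert spaces is always its Hilbert–Schmidt norm. We write $\theta\cdot D=\sum_l\theta_lD_l$, and similarly for other indexed families. Put $n_S=\sum_{j=1}^m n_j$, $N=n_0+n_S$ and $w_j=n_j/n_S$. Constants $c,C>0$ depend only on $\beta$ and the constant $C_0$ of Section 3.1.

## 2 Model and methodology

### 2.1 Functional operator model

Let $V,W$ be separable real Hilbert spaces and let $V_0\subset V$ be a dense subspace. Task $j\in\{0,\dots,m\}$ has a closed bijective governing operator $L^{(j)}:V_0\to W$ with inverse $A^{(j)}$. Task $0$ is the target. For known closed operators $D_1,\dots,D_p$ whose domains contain $V_0$, with each $D_lA^{(j)}$ bounded,
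$$
L^{(j)}=L^{(0)}+\theta^{(j)}\cdot D,\qquad \theta^{(0)}=0 .
$$
Write $S_j=\operatorname{supp}\theta^{(j)}$ and $s_j=|S_j|$. The tasks are independent, and task $j$ supplies $n_j$ independent copies of $(U,F)$ with
$$
U=A^{(j)}F+\varepsilon,\qquad \varepsilon\in V_0,\qquad \mathbb E_j(\varepsilon\mid F)=0,\qquad \mathbb E_j(D_l\varepsilon\mid F)=0 .
$$
The forcing and noise laws are unknown and may vary with $j$.

The target $A^{(0)}$ lies in a known separable Hilbert space $H$ of bounded operators $W\to V$ with continuous evaluations. Define
$$
\langle T,Z\rangle_j=\mathbb E_j\langle TF,ZF\rangle_V=\langle\Gamma_jT,Z\rangle_H .
$$
The loss is $\|\widehat A-A^{(0)}\|_0^2$. Set
$$
K_{jl}T=TD_lA^{(j)},\qquad g_{jl}=K_{jl}A^{(0)},\qquad R_{ij}=I+(\theta^{(j)}-\theta^{(i)})\cdot K_i,\qquad R_j=R_{j0}.
$$
We use the resolvent identity between every pair of tasks.

**Lemma 1.** *We have $R_{ii}=I$, $R_{ij}R_{jk}=R_{ik}$, $R_{ij}K_{jl}=K_{il}$, $R_jA^{(0)}=A^{(j)}$, and*
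$$
A^{(j)}-A+\theta^{(j)}\cdot K_jA=-R_j(A-A^{(0)}).\tag{2}
$$

### 2.2 Determinant moments

A source of size $\log N$ determines $\theta^{(j)}$ only to logarithmic accuracy. A bias equal to any fixed power of that error would destroy the pooled rate. We therefore use a moment in which $\theta^{(j)}$ does not appear.

Let $S_j=\{l_1,\dots,l_{s_j}\}$ and take independent observations $(U_k,F_k)$, $0\le k\le s_j$, from source $j$. Fix $u_1,\dots,u_{s_j}\in H$. For $A,Z\in H$, put $u_0=Z$ and define
$$
\psi_j(A,Z)=\det\big[\langle v_k(A),u_iF_k\rangle_V\big]_{i,k=0}^{s_j},\qquad
v_0(A)=U_0-AF_0,\quad v_k(A)=AD_{l_k}U_k\ \ (k\ge1).\tag{3}
$$

**Lemma 2.** *Under the assumptions of Section 3.1, with $x_0=R_j(A-A^{(0)})$ and $x_k=K_{jl_k}A$ for $k\ge1$,*
$$
\mathbb E\psi_j(A,Z)=-\det\big[\langle x_k,u_i\rangle_j\big]_{i,k=0}^{s_j}.
$$
*In particular, $\mathbb E\psi_j(A^{(0)},Z)=0$ for every choice of $Z,u_1,\dots,u_{s_j}$.*

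To detect an error in direction $T$, the natural choices are $u_i=g_{jl_i}$ and $Z=R_jT$. Errors in these choices cause no bias. However, $R_j$ is an operator on $H$, and source $j$ is too small to estimate it. Lemma 1 solves this problem: $Z=R_jT$ satisfies
$$
R_{ij}Z=R_iT\qquad\text{for every source } i,\tag{4}
$$
and source $i$ provides moments for equation $i$. Thus all the source observations can be used to estimate each $R_j$.

### 2.3 Transfer estimator

The *median* of finitely many points in a Hilbert space is the point among them that is the centre of the smallest closed ball containing more than half of them. A *median of means at level $x$* is the median of the averages over $\lceil8x\rceil$ disjoint groups of equal, maximal size.

Define $y_j\in H$ and $\Phi_{jl}:H\to H$ by
$$
\langle y_j,Z\rangle_H=\mathbb E_j\langle U,ZF\rangle_V,\qquad \langle\Phi_{jl}T,Z\rangle_H=\mathbb E_j\langle TD_lU,ZF\rangle_V .
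$$
Conditional centring gives $y_j=\Gamma_jA^{(j)}$ and $\Phi_{jl}=\Gamma_jK_{jl}$. The estimator uses $t\ge1$, a level $\lambda\in(0,1]$, constants $C_0,C_1,C_2,\delta,\gamma$, and $s=\lfloor C_0^2\rfloor$.

**(i) Coarse calibration.** Estimate $y_0,\Gamma_0$ from the target sample by medians of means at level $t$. Estimate $y_j,\Gamma_j,\Phi_{jl}$ from the first half of source $j$ at level $t+\log(3mp)$. Operators are compared in Hilbert–Schmidt norm on $H$. Let $\widetilde A$ be the element of least $H$-norm in
$$
\mathcal C=\big\{A:\ \|A\|_H\le C_0,\ \|\widehat y_0-\widehat\Gamma_0A\|_H\le C_1\sqrt{t/n_0}\big\}.
$$
Put $\widetilde\theta^{(0)}=0$ and, for $j\ge1$,
$$
\widetilde\theta^{(j)}\in\arg\min\big\{\|\theta\|_{\ell^1}:\ \|\widehat y_j-\widehat\Gamma_j\widetilde A+\theta\cdot\widehat\Phi_j\widetilde A\|_H\le\delta\big\},
$$
$$
\widehat S_j=\{l:|\widetilde\theta^{(j)}_l|>1/(2C_0)\},\qquad
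u_{jl}\in\operatorname*{arg\,min}_{\|u\|_H\le C_0^2}\|\widehat\Gamma_ju-\widehat\Phi_{jl}\widetilde A\|_H .
$$
Return $0$ if a feasible set is empty or some $|\widehat S_j|>s$.

Let $\|T\|_*^2$ be $\lambda\|T\|_H^2$ plus the average of $\|TF\|_V^2$ over the pooled first halves. Write $H_*$ for $H$ with this norm. Adjoints, projections and operator norms in the next two stages refer to $H_*$.

Split the second half of each source into $\lceil8t\rceil$ folds. With $b_j=\lfloor n_j/\{2(s+3)\lceil8t\rceil\}\rfloor$, each fold receives from source $j$ two batches of $b_j$ observations and $b_j$ blocks of $s+1$ observations. Run (ii) and (iii) in each fold.

**(ii) Instrument learning.** For $1\le i\le m$ and $0\le j\le m$, let $\langle\widehat B_{ij}T,Z\rangle_*$ be the average of
$$
\big\langle T\{F+(\widetilde\theta^{(j)}-\widetilde\theta^{(i)})\cdot DU\},ZF\big\rangle_V
$$
over the first batch of source $i$. Define $\widehat B'_{ij}$ in the same way from the second batch. With $\langle JT,Z\rangle_*=\lambda\langle T,Z\rangle_H$, solve (4) by setting
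$$
\widehat\Xi_{jk}=\sum_{i=1}^m w_i\widehat B_{ij}^*\widehat B'_{ik},\qquad
\widehat R_j=(\widehat\Xi_{jj}+J)^{-1}\widehat\Xi_{j0}.
$$
Set $\widehat R_j=0$ if the inverse does not exist or the result has operator norm above $C_2$.

**(iii) Determinant refitting.** Let $\widehat\psi_j$ be the average of (3) over the blocks of source $j$, using $\widehat S_j$ and $u_i=u_{jl_i}$. Define $\Psi(A)\in H$ by
$$
\langle\Psi(A),T\rangle_*=\sum_{j=1}^m w_j\widehat\psi_j(A,\widehat R_jT).
$$
Starting at $A_0=\widetilde A$, iterate $A_{k+1}=\operatorname{Proj}_{\mathcal C}\{A_k+\gamma\Psi(A_k)\}$.

The estimator $\widehat A$ is the median in $H_*$ of the last iterates of the folds. Apart from the medians, the procedure requires only convex programs and linear solves.

## 3 Theoretical results

### 3.1 Assumptions

Fix $C_0\ge1$ and $\beta>1/2$. Unless stated otherwise, the conditions hold for all $T\in H$, $1\le j\le m$ and $1\le l\le p$.

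**Assumption 1 (Bounded compositions).** $\|A^{(0)}\|_H\le C_0$, $\|\theta^{(j)}\|_{\ell^1}\le C_0$, and $K_{jl}$ maps $H$ into $H$ with
$$
\|K_{jl}T\|_H\le C_0\|T\|_H,\qquad\|K_{jl}T\|_0\le C_0\|T\|_0.\tag{5}
$$

**Assumption 2 (Sparse calibration).** $|\theta^{(j)}_l|\ge1/C_0$ for $l\in S_j$. Moreover, $\|h\|_{\ell^1}\le C_0\|h\cdot g_j\|_j$ whenever $\|h_{S_j^c}\|_{\ell^1}\le\|h_{S_j}\|_{\ell^1}$.

These two assumptions give $s_j\le s$. The last inequality is a compatibility condition, which is weaker than irrepresentability (van de Geer and Bühlmann, 2009).

**Assumption 3 (Spectrum).** $\Gamma_0$ is compact with eigenvalues $\nu_k\le C_0k^{-2\beta}$, and $C_0^{-1}\Gamma_0\preceq\Gamma_j\preceq C_0\Gamma_0$.

For $0<\eta\le1$, let $H_\eta$ be $H$ with squared norm $\|T\|_0^2+\eta\|T\|_H^2$, and put $d_\eta=\eta^{-1/(2\beta)}$. For an observation from task $j$, define
$$
\xi=U-A^{(0)}(F-\theta^{(j)}\cdot DU),\qquad \varphi_v(Z)=\langle v,ZF\rangle_V,\qquad\chi_Y(T,Z)=\langle TY,ZF\rangle_V .
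$$

**Assumption 4 (Moments).** Let $0<\eta,\eta'\le1$. In every task, including the target,
$$
\big\|\|TF\|_V\big\|_{\psi_2}\le C_0\|T\|_0,\qquad \mathbb E\|\varphi_\xi\|^2_{H_\eta}\le C_0d_\eta .
$$
In every source, $\mathbb E\|\chi_{D_lU}\|^2_{H_\eta\times H_{\eta'}}\le C_0d_\eta d_{\eta'}$.

Thus the noise enters only through second moments. Let $Q_jT$ be the residual of $T$ after projection, in $\langle\cdot,\cdot\rangle_j$, onto the span of $\{g_{jl}:l\in S_j\}$. Three further conditions determine which bound applies.

- **(R) Source richness.** $\mathcal I(T):=\sum_jw_j\|Q_jR_jT\|_j^2\ge\|T\|_0^2/C_0$.
- **(T) Target regularity.** The bounds (5) also hold for $j=0$.
- **(G) Sub-Gaussian differentiated noise.** In every source, $\big\|\|TD_l\varepsilon\|_V\big\|_{\psi_2}\le C_0\|T\|_0$.

Condition (T) asks for no diversity among the sources. It allows a single source, or sources with identical supports.

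**Proposition 3.** *Suppose that Assumptions 1–4 of LLT hold with the uniform constants of their Section 3.2. Suppose also that the inclusion of $H$ in the Hilbert–Schmidt operators and the maps $K_{jl}:H\to H$, $j\ge1$, have norms bounded by a common constant. Then Assumptions 1–4 above and (R) hold.*

LLT assume that each $K_{jl}$ is bounded on $H$, but their constants do not involve its norm. Both norm bounds in Proposition 3 hold in their examples.

**Example 1 (Advection–diffusion; LLT).** On the two-dimensional torus, let $L^{(0)}=1-\Delta$ and $D_l=\partial_l$. Let $H$ consist of the real Fourier multipliers with square-summable symbols. In the real Fourier basis, let the forcing and noise have independent Rademacher coefficients with amplitudes $(1+|k|^2)^{-\beta}$ and $(1+|k|^2)^{-\beta-3/2}$. Take any number of sources whose nonzero coefficients have magnitudes in a fixed compact subset of $(0,\infty)$. Then Assumptions 1–4, (T) and (G) hold. Condition (R) holds if the supports $\{1\}$ and $\{2\}$ each carry a fixed fraction of the source observations.

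### 3.2 Non-asymptotic upper bounds

**Theorem 4.** *There are constants $C_1,C_2,C_3,\delta,\gamma,C$, depending only on $C_0$ and $\beta$, with the following property. Suppose that Assumptions 1–4 hold, $t\ge1$, and*
$$
C_3t\le n_0\le n_S,\qquad \min_{1\le j\le m}n_j\ge C_3\{t+\log(3mp)\}.\tag{6}
$$
*Run at least $C\log N$ iterations in Stage (iii), with*
$$
\lambda=\begin{cases}(t/N)^{\frac{2\beta}{2\beta+1}}&\text{if (G) is assumed},\\[2pt]
(t/N)^{\frac{2\beta}{2\beta+1}}+(C_3mt^2/N^2)^{\beta/2}&\text{otherwise}.\end{cases}
$$
*Then, with probability at least $1-5e^{-t}$,*
$$
\|\widehat A-A^{(0)}\|_0^2\le\begin{cases}C\lambda&\text{under (R)},\\ C(\lambda+t/n_0)&\text{under (T)}.\end{cases}
$$

The restriction $n_0\le n_S$ only excludes the case in which the pooled and target-only rates have the same order. The constants do not depend on the number of iterations.

**Corollary 5.** *In the setting of Theorem 4, suppose that (G) holds, or $\beta\ge3/2$, or $m\le(N/t)^{(4\beta-2)/(2\beta+1)}$. Then, with probability at least $1-5e^{-t}$,*
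$$
\|\widehat A-A^{(0)}\|_0^2\le\begin{cases}C(t/N)^{\frac{2\beta}{2\beta+1}}&\text{under (R)},\\[2pt] C\big\{(t/N)^{\frac{2\beta}{2\beta+1}}+t/n_0\big\}&\text{under (T)}.\end{cases}
$$

The sample sizes for which (1) was proved eventually satisfy (6) and the third alternative. Hence Corollary 5 removes the second term of (1) without using (G). In Example 1, at fixed confidence, it gives the rate $N^{-2\beta/(2\beta+1)}$ from a bounded target sample and about $N/\log N$ rich sources of size about $\log N$.

Outside the three alternatives, the extra term in Theorem 4 is at most $C(mt/N)^\beta$. This is still smaller than the earlier bound $(mt/N)^{2\beta/(2\beta+1)}$.

### 3.3 Minimax lower bounds

Let $\mathcal P$ be the class of models satisfying Assumptions 1–4, (T) and (G), with $C_0$ larger than a constant depending on $\beta$. Let $\mathcal P_R\subset\mathcal P$ be the subclass satisfying (R). The estimator is given the spaces and the library. Write $\mathcal L=\|\widehat A-A^{(0)}\|_0^2$.

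**Theorem 6.** *For every estimator, the following hold.*

*(a) If $1\le t\le N$, some $P\in\mathcal P_R$ has $P\{\mathcal L\ge c(t/N)^{2\beta/(2\beta+1)}\}\ge e^{-t/2}/4$.*

*(b) If $1\le t\le n_0$, some $P\in\mathcal P$ has $P\{\mathcal L\ge t/(4n_0)\}\ge e^{-t/2}/4$.*

*(c) If there are $m\ge2$ sources of equal size, some $P\in\mathcal P_R$ has $P\{\mathcal L\ge1/4\}\ge e^{-n_0/2}/4$.*

At fixed confidence, the rates in (a) and (b) are the lower bounds of LLT, and (b) uses their common shift. For $t\ge6$ we have $e^{-t/2}/4>5e^{-t}$. Under (6), the two bounds of Corollary 5 are therefore the minimax rates on $\mathcal P_R$ and $\mathcal P$ at confidence $1-5e^{-t}$. Part (c) shows that $n_0\gtrsim t$ is needed however large the sources are.

The next result shows that the logarithm of $m$ in (6) is needed as well.

**Theorem 7.** *For every $\alpha>0$ there is $c_\alpha>0$ such that, if $m\ge25$ and $n_1=\dots=n_m\le c_\alpha\log m$, every estimator satisfies*
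$$
\sup_{P\in\mathcal P_R}P\{\mathcal L\ge c\min(m^{-\alpha},n_0^{-1})\}\ge1/3 .
$$

For bounded $n_0$, $t$ and $p$, the minimax error is thus at least $N^{-o(1)}$ for equal sources of size $o(\log m)$. It drops to the pooled rate once (6) holds.

## 4 Discussion

With rich sources, the target sample is needed only to locate $A^{(0)}$ to constant accuracy. The sources determine the rest, and splitting their observations among many systems costs nothing in rate until each system has only logarithmically many.

Several limitations remain. The tuning requires $\beta$ and an upper bound $C_0$, and the constants grow quickly with the sparsity. We keep the lower bound on nonzero coefficients used by LLT, and we have not evaluated the estimator numerically. We do not claim that the terms $t$ and $\log p$ in the source-size condition are necessary. Finally, when $\beta<3/2$ and (G) fails, we do not know whether the extra term in Theorem 4 can be removed for all $m$.

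# Appendices

## A Proofs of the main results

In the proofs of the upper bounds, the constants $c,C,C_1,C_2,\gamma$ do not depend on $\delta$ or $C_3$. We choose $\delta$ small, and then $C_3$ large in terms of $\delta$. Put $M=N/t$, $d=d_\lambda$ and $\varrho=(2\beta-1)/(2\beta+1)$. Condition (6) and the choice of $\lambda$ give $\lambda\le1$ and
$$
m\le M/C_3,\qquad w_j/b_j\le C/M,\qquad d/M\le\lambda,\qquad d^2/M\le M^{-\varrho}.\tag{7}
$$

### A.1 Upper bounds

**Proof of Lemma 1.** Since $L^{(j)}=L^{(i)}+(\theta^{(j)}-\theta^{(i)})\cdot D$, we have $R_{ij}T=TL^{(j)}A^{(i)}$. The first four identities follow because $A^{(j)}$ and $L^{(j)}$ are mutually inverse. The left side of (2) is $A^{(j)}-R_jA=R_jA^{(0)}-R_jA$. ∎

**Proof of Lemma 2.** The columns in (3) are independent, so the expected determinant is the determinant of the expectations. By conditional centring, column $0$ has mean $(\langle A^{(j)}-A,u_i\rangle_j)_i$, and column $k\ge1$ has mean $(\langle K_{jl_k}A,u_i\rangle_j)_i$. Add $\theta^{(j)}_{l_k}$ times column $k$ to column $0$ for each $k\ge1$, and apply (2). ∎

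**Proof of Theorem 4.** Condition on the data of Stage (i), and suppose that the event $\mathcal E$ of Lemma 9 holds. For $A\in\mathcal C$ write $\Delta=A-A^{(0)}$. Put $\lambda'=\lambda$ under (R) and $\lambda'=\lambda+t/n_0$ under (T).

*Step 1: curvature.* We claim that
$$
\|\Delta\|_*^2\le C\{\mathcal I(\Delta)+\lambda'\},\qquad A\in\mathcal C.\tag{8}
$$
Since $\|\Delta\|_H\le2C_0$, Lemma 9(c) gives $\|\Delta\|_*^2\le C(\|\Delta\|_0^2+\lambda)$. This proves (8) under (R).

Under (T), fix $j$ and write $Q_jR_j\Delta=R_j\Delta-h\cdot g_j$ with $h$ supported on $S_j$. Assumption 2 gives
$$
\|h\|_{\ell^1}\le C_0\|h\cdot g_j\|_j\le C_0\|R_j\Delta\|_j\le C\|\Delta\|_0 .
$$
By Lemma 1, $R_{0j}Q_jR_j\Delta=\Delta-h\cdot g_0$. By (T), $R_{0j}$ is bounded for $\|\cdot\|_0$ and $\|h\cdot g_0\|_H\le C\|h\|_{\ell^1}$. Therefore
$$
\|\Delta\|_0^2=\langle\Delta,\Delta-h\cdot g_0\rangle_0+\langle\Gamma_0\Delta,h\cdot g_0\rangle_H
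\le C\|\Delta\|_0\big(\|Q_jR_j\Delta\|_j+\|\Gamma_0\Delta\|_H\big).
$$
Cancel $\|\Delta\|_0$, square, and average over $j$ with weights $w_j$. Lemma 9(a) then gives $\|\Delta\|_0^2\le C\{\mathcal I(\Delta)+t/n_0\}$, which proves (8).

*Step 2: drift.* Fix a fold. The conclusions of Lemmas 10 and 11 hold together with conditional probability at least $9/10$. Assume that they do. Let $\bar\Psi$ be the mean of $\Psi$ over the blocks, given the two batches. Lemma 11(a) and $\|\widehat R_j\|_{\rm op}\le C_2$ give $\|\bar\Psi(A)\|_*\le C\|\Delta\|_*$ and
$$
\langle\bar\Psi(A),\Delta\rangle_*\le-c\,\mathcal I(\Delta)+C\delta\|\Delta\|_*^2+C\|\Delta\|_*\sum_jw_j\|(\widehat R_j-R_j)\Delta\|_* .
$$
By Lemma 10, the sum is at most $C(\delta\|\Delta\|_*+\sqrt\lambda)$. Adding the fluctuation bound of Lemma 11(b) yields
$$
\langle\Psi(A),\Delta\rangle_*\le-c\,\mathcal I(\Delta)+C\delta\|\Delta\|_*^2+C\sqrt\lambda\,\|\Delta\|_* .
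$$
Apply (8) and Young's inequality, and take $\delta$ small. Simultaneously for all $A\in\mathcal C$,
$$
\langle\Psi(A),\Delta\rangle_*\le-c\|\Delta\|_*^2+C\lambda',\qquad\|\Psi(A)\|_*^2\le C(\|\Delta\|_*^2+\lambda).\tag{9}
$$

*Step 3: iteration.* The set $\mathcal C$ is closed and convex and contains $A^{(0)}$, so projection onto it does not increase the distance to $A^{(0)}$. With $\Delta_k=A_k-A^{(0)}$ and $\gamma$ small, (9) gives
$$
\|\Delta_{k+1}\|_*^2\le\|\Delta_k+\gamma\Psi(A_k)\|_*^2\le(1-c\gamma)\|\Delta_k\|_*^2+C\gamma\lambda' .
$$
Since $\|\Delta_0\|_*\le C$ and $\lambda\ge1/N$, we obtain $\|\Delta_k\|_*^2\le C\lambda'$ for all $k\ge C\log N$.

*Step 4: confidence.* The folds are conditionally independent, and each succeeds with probability above $3/4$. By (F1) below, $\|\widehat A-A^{(0)}\|_*^2\le C\lambda'$ except with conditional probability $e^{-t}$. Finally, $\|\cdot\|_0\le C\|\cdot\|_*$ on $\mathcal E$, and $\mathbb P(\mathcal E^c)\le4e^{-t}$. ∎

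**Proof of Corollary 5.** The inequality $(m/M^2)^{\beta/2}\le M^{-2\beta/(2\beta+1)}$ is equivalent to $m\le M^{2\varrho}$. If $\beta\ge3/2$, then $2\varrho\ge1$ and this follows from (7). ∎

### A.2 Lower bounds

We use the block model of LLT. Let $V=W=\mathbb R\oplus\ell^2$, $\Lambda=\operatorname{diag}(1/r)_{r\ge1}$ and $V_0=\mathbb R\oplus\operatorname{ran}\Lambda$. The space $H$ consists of the operators
$$
T_{z,a}(x,f)=(zx+\langle a,f\rangle,\,z\Lambda f),\qquad\|T_{z,a}\|_H^2=z^2+\|a\|^2 .
$$
A task with *slope* $a$ has solution operator $T_{1,a}$ and governing operator $L_a(y,g)=(y-\langle a,\Lambda^{-1}g\rangle,\Lambda^{-1}g)$. Take $D_1(y,g)=(-g_1,0)$ and $D_l=0$ for $l\ge2$. Then $L_a+\theta D_1=L_{a+\theta e_1}$.

Let $F=(0,f)$. The signs $\omega_r$, the standard normal $\zeta$ and the fair coin $\iota\in\{0,1\}$ below are independent. We use two designs.

- *Standard design:* $f_r=r^{-\beta}\omega_r$ and $\varepsilon=(\zeta,0)$.
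- *Design $k$:* $f_k=\sqrt2\,\iota k^{-\beta}\omega_k$, $f_r=\sqrt2(1-\iota)r^{-\beta}\omega_r$ for $r\ne k$, and $\varepsilon=(k^{\iota/2}\zeta,0)$.

Appendix C.3 shows that the model is in $\mathcal P$ when the target slope has norm at most $1$ and all source coefficients of $D_1$ have magnitude in $\{0\}\cup[1,3]$. It is in $\mathcal P_R$ if the sources with coefficient zero have total weight at least $1/4$.

**Proof of Theorem 6.** The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge e^{-\mathrm{KL}(P,P')}/2$ for every event $E$. If two targets are at prediction distance $h$, one of the two laws therefore gives $\{\mathcal L\ge h^2/4\}$ probability at least $e^{-\mathrm{KL}}/4$.

(a) Use design $k=\lceil(N/t)^{1/(2\beta+1)}\rceil$. Give all tasks slope $0$, or all tasks slope $e_k$. The distance is $k^{-\beta}$, and $\mathrm{KL}=Nk^{-2\beta-1}/2\le t/2$.

(b) Use the standard design and give every source slope $2e_1$. Give the target slope $0$ or $he_1$, where $h=\sqrt{t/n_0}$. Then $\mathrm{KL}=t/2$.

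(c) Use the standard design. Give $\lfloor m/2\rfloor$ sources slope $0$ and the others slope $e_1$. Both target slopes $0$ and $e_1$ give models in $\mathcal P_R$. Their distance is $1$, and $\mathrm{KL}=n_0/2$. ∎

**Proof of Theorem 7.** Use the standard design with all slopes of the form $xe_1$. A task with $n$ observations has the sufficient statistic $n^{-1/2}\sum_iy_i\omega_{i1}\sim N(\sqrt n\,x,1)$, where $y_i$ is the scalar part of the response. Put
$$
q=\lceil(\alpha/7)\log m\rceil,\qquad h=\min\{28^{-q},1/(4\sqrt{n_0})\}.
$$
Then $h^2\ge c\min(m^{-\alpha},n_0^{-1})$, because $2\log28<7$.

Let $\ell_0,\dots,\ell_q$ be the Lagrange polynomials for the nodes $z_i=2+i/q$. On the complex disc $|z|\le2$ we have $|\ell_i(z)|\le(5q)^q/\{i!(q-i)!\}$. These bounds sum to $(10q)^q/q!\le28^q$. Cauchy's estimate for $\ell_i'$ on $[0,1]$ then shows that the signed measure
$$
\sigma=\sum_i\{\ell_i(0)-\ell_i(h)\}\delta_{z_i}
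$$
has total variation at most $28^qh\le1$, where $\delta_z$ is a point mass. For every polynomial $f$ of degree at most $q$, we have $\int f\,d\sigma=f(0)-f(h)$. In particular $\sigma$ has total mass zero, so $\sigma=\pi_1-\pi_0$ for two probability measures on $[2,3]$. The measures
$$
\mu_u=\tfrac12\delta_{uh}+\tfrac12\pi_u,\qquad u\in\{0,1\},
$$
thus have equal moments up to order $q$.

Under prior $u$, give the target slope $uhe_1$, and give the sources slopes $x_je_1$ with independent $x_j\sim\mu_u$. Every coefficient $x_j-uh$ lies in $\{0\}\cup[1,3]$. By Hoeffding's inequality, the prior mass outside $\mathcal P_R$ is at most $e^{-m/8}<0.05$.

Let $n$ be the source size, $p_u$ the mixture density of one source statistic, and $\phi$ the standard normal density. The identity $\int\phi(y-x)\phi(y-x')/\phi(y)\,dy=e^{xx'}$ gives, for any $B\ge1$,
$$
4\,\mathrm{TV}(p_0,p_1)^2\le\int\frac{(p_0-p_1)^2}{\phi}
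=\sum_{k>q}\frac{n^k}{k!}\Big\{\int x^k\,d(\mu_0-\mu_1)\Big\}^2
\le\sum_{k>q}\frac{(9n)^k}{k!}\le B^{-q}e^{9nB}.
$$
Take $B=e^{28/\alpha}$ and $c_\alpha=1/(9B)$. The right side is then at most $m^{-3}$.

The $m$ sources contribute at most $m^{-1/2}/2\le0.1$ to the total variation between the two mixtures. The target contributes at most $h\sqrt{n_0/(2\pi)}\le0.1$. Hence one of the mixtures gives $\{\mathcal L\ge h^2/4\}$ probability at least $0.4$. Removing the prior mass outside $\mathcal P_R$ leaves more than $1/3$. ∎

## B Auxiliary results

Lemmas 9–11 assume the setting of Theorem 4.

### B.1 Concentration

We use four known facts.

**(F1) Medians** (Hsu and Sabato, 2016). Suppose that $\lceil8x\rceil$ independent points each lie within $r$ of a fixed point with probability at least $3/4$. Then their median lies within $3r$ of it with probability at least $1-e^{-x}$. By Chebyshev's inequality, a median of means at level $x\ge1$ of $n\ge\lceil 8x\rceil$ independent copies of $X$ therefore has error at most $C(x\,\mathbb E\|X\|^2/n)^{1/2}$ with that probability.

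**(F2) Bernstein's inequality** (Pinelis, 1994). Consider $n$ independent centred Hilbert-space variables whose norms have $\psi_1$-norm at most $B$. For $t\ge1$, their average has norm at most $CB(\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$.

**(F3) The Marcinkiewicz–Zygmund inequality.** For $q\ge2$, the average $\bar X$ of $n$ independent copies of a centred Hilbert-space variable $X$ satisfies $\mathbb E\|\bar X\|^q\le C_qn^{-q/2}\mathbb E\|X\|^q$.

**(F4) The noncommutative Rosenthal inequality** (Junge and Xu, 2008). For $q\ge2$ and independent centred random operators $X_i$ in the Schatten class $\mathcal S_q$,
$$
\mathbb E\Big\|\sum_iX_i\Big\|_{\mathcal S_q}^q\le C_q\Big[\operatorname{tr}\Big\{\Big(\sum_i\mathbb EX_i^*X_i\Big)^{q/2}\Big\}+\operatorname{tr}\Big\{\Big(\sum_i\mathbb EX_iX_i^*\Big)^{q/2}\Big\}+\sum_i\mathbb E\|X_i\|_{\mathcal S_q}^q\Big].
$$

**Lemma 8.** *(a) Suppose that Assumption 3 holds and that $\|TY\|_V$ and $\|TF\|_V$ have $\psi_2$-norm at most $C\|T\|_0$ for all $T\in H$. Then $\|\chi_Y\|_{H_\eta\times H_{\eta'}}$ has $\psi_1$-norm at most $C(d_\eta d_{\eta'})^{1/2}$.*

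*(b) Under Assumptions 1–4, let $Y=F$, or let $Y=D_lU$ in a source. For $v\in\{U,A^{(0)}Y\}$,*
$$
\mathbb E\|\chi_Y\|^2_{H_\eta\times H_{\eta'}}\le Cd_\eta d_{\eta'},\qquad\mathbb E\|\varphi_v\|_{H_\eta}^2\le Cd_\eta .
$$

**Proof.** An orthonormal basis $(T_k)$ of $H_\eta$ satisfies
$$
\sum_k\|T_k\|_0^2=\sum_k\frac{\nu_k}{\nu_k+\eta}\le Cd_\eta.\tag{10}
$$
By the triangle inequality, $\sum_k\|T_kY\|_V^2$ has $\psi_1$-norm at most $Cd_\eta$, and the same holds with $F$ in place of $Y$. If $(Z_k)$ is an orthonormal basis of $H_{\eta'}$, then $\|\chi_Y\|^2\le\sum_k\|T_kY\|_V^2\sum_k\|Z_kF\|_V^2$. A product of two sub-Gaussian variables is subexponential, which proves (a).

The first bound in (b) follows from (a) and Assumption 4. For the second, use $\varphi_{A^{(0)}Y}=\chi_Y(A^{(0)},\cdot)$, $\|A^{(0)}\|_{H_1}\le C$ and $U=\xi+A^{(0)}(F-\theta^{(j)}\cdot DU)$. ∎

### B.2 Pilot and calibration

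**Lemma 9.** *There is an event $\mathcal E$, determined by the data of Stage (i), with $\mathbb P(\mathcal E)\ge1-4e^{-t}$, on which the following hold.*

*(a) $A^{(0)}\in\mathcal C$. Every $A\in\mathcal C$ satisfies $\|\Gamma_0(A-A^{(0)})\|_H\le C\sqrt{t/n_0}$ and $\|A-A^{(0)}\|_0\le\delta^2$.*

*(b) For all $j\ge1$ and all $l$, we have $\|\widetilde\theta^{(j)}-\theta^{(j)}\|_{\ell^1}\le C\delta$, $\widehat S_j=S_j$ and $\|u_{jl}-g_{jl}\|_j\le C\delta$.*

*(c) $c\|T\|_{H_\lambda}\le\|T\|_*\le C\|T\|_{H_\lambda}$ for all $T\in H$.*

**Proof.** The norms of $H$ and $H_1$ are equivalent. By Lemma 8(b) and (F1), the two target estimates have error at most $C\sqrt{t/n_0}$ except with probability $2e^{-t}$. By (6) and a union bound, all $m(p+2)$ source estimates have error at most $\delta^2$ except with probability $e^{-t}$. We repeatedly use
$$
\|T\|_j^2\le\|\Gamma_jT\|_H\|T\|_H,\qquad\|\Gamma_jT\|_H\le C\|T\|_0.\tag{11}
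$$

(a) Since $y_0=\Gamma_0A^{(0)}$, a large enough $C_1$ gives $A^{(0)}\in\mathcal C$. The first bound follows by the triangle inequality. Then (11) gives $\|A-A^{(0)}\|_0^2\le C\sqrt{t/n_0}\le\delta^4$.

(b) By (2),
$$
y_j-\Gamma_jA^{(0)}+\theta\cdot\Phi_jA^{(0)}=\Gamma_j\{(\theta-\theta^{(j)})\cdot g_j\}.
$$
For $\|\theta\|_{\ell^1}\le C_0$, replacing the moments by their estimates and $A^{(0)}$ by $\widetilde A$ changes the left side by at most $C\delta^2$. This follows from (a), (5) and (11).

Hence $\theta^{(j)}$ is feasible, and $\|\widetilde\theta^{(j)}\|_{\ell^1}\le\|\theta^{(j)}\|_{\ell^1}$. The error $h=\widetilde\theta^{(j)}-\theta^{(j)}$ therefore lies in the cone of Assumption 2 and satisfies $\|\Gamma_j(h\cdot g_j)\|_H\le2\delta$. By (11),
$$
\|h\|_{\ell^1}^2\le C\|h\cdot g_j\|_j^2\le C\delta\|h\cdot g_j\|_H\le C\delta\|h\|_{\ell^1}.
$$
This proves the first claim. The second follows once $C\delta<1/(2C_0)$.

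The operator $g_{jl}$ is admissible in the definition of $u_{jl}$ and has objective value at most $C\delta^2$. Thus $\|\Gamma_j(u_{jl}-g_{jl})\|_H\le C\delta^2$, and (11) gives the third claim.

(c) Apply Lemma 8(a) and (F2) to the average of $\chi_F$ over the pooled first halves, as a form on $H_\lambda\times H_\lambda$. Except with probability $e^{-t}$, it lies within $Cd/\sqrt M$ of its mean, which is small by (7). The mean is a convex combination of the forms $\langle\cdot,\cdot\rangle_j$, so Assumption 3 completes the proof. ∎

### B.3 Instruments

In this subsection and the next, we condition on the data of Stage (i), assume $\mathcal E$, and fix one fold. By Lemma 9(c), Lemma 8 and (10) remain valid with $H_*$ in place of $H_\lambda$.

**Lemma 10.** *With probability at least $19/20$, for all $T\in H$,*
$$
\sum_jw_j\|(\widehat R_j-R_j)T\|_*\le C\delta\|T\|_*+C\sqrt\lambda\,\|T\|_H .
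$$

**Proof.** *Step 1: population equations.* Define $O_i$ by $\langle O_iT,Z\rangle_*=\langle T,Z\rangle_i$. For $i\ge1$, the operators $O_i$, $K_{il}$ and $R_{ij}$ have norm at most $C$ on $H_*$. Put
$$
\Xi_{jk}=\sum_iw_i(O_iR_{ij})^*O_iR_{ik}.
$$
Lemma 1 gives $\Xi_{j0}=\Xi_{jj}R_j$.

Fix $i,j\ge1$ and $T\ne0$, and let $x=R_{ij}T$. Since $T=R_{ji}x$, we have $\|x\|_i\ge c\|T\|_0$. Therefore $\|O_ix\|_*\ge\|x\|_i^2/\|x\|_*\ge c\|T\|_0^2/\|T\|_*$. Using $\lambda\|T\|_H^2\le\|T\|_*^2$, we obtain
$$
\langle(\Xi_{jj}+J)T,T\rangle_*\ge\frac{c\|T\|_0^4+\lambda^2\|T\|_H^4}{\|T\|_*^2}\ge c\|T\|_*^2.\tag{12}
$$

Next, $\mathbb E\widehat B_{ij}=O_i\{I+(\widetilde\theta^{(j)}-\widetilde\theta^{(i)})\cdot K_i\}$ is within $C\delta$ of $O_iR_{ij}$ in operator norm. The two batches are independent, so $\|\mathbb E\widehat\Xi_{jk}-\Xi_{jk}\|_{\rm op}\le C\delta$.

*Step 2: fluctuations.* We show that, for each pair $(j,k)$,
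$$
\mathbb E\|\widehat\Xi_{jk}-\mathbb E\widehat\Xi_{jk}\|_{\rm op}\le\delta^2/40.\tag{13}
$$
Let $E_i$ and $E_i'$ be the centred versions of $\widehat B_{ij}$ and $\widehat B'_{ik}$. By Lemma 8(b), their expected squared Hilbert–Schmidt norms are at most $Cd^2/b_i$. The two terms of $\widehat\Xi_{jk}-\mathbb E\widehat\Xi_{jk}$ that are linear in these errors thus have expected squared Hilbert–Schmidt norm at most $C\sum_iw_i^2d^2/b_i\le CM^{-\varrho}$.

The remaining term is $\sum_iX_i$, where the operators $X_i=w_iE_i^*E_i'$ are independent and centred. If (G) is not assumed, the choice of $\lambda$ gives
$$
\mathbb E\Big\|\sum_iX_i\Big\|_{\rm HS}^2\le Cmd^4/M^2\le C/C_3 .
$$

Now assume (G). In source $i$ we have $TD_lU=(K_{il}T)F+TD_l\varepsilon$. Hence $Y=F+(\widetilde\theta^{(j)}-\widetilde\theta^{(i)})\cdot DU$ satisfies the hypothesis of Lemma 8(a). Cauchy–Schwarz gives $\mathbb E\chi_Y(T,Z)^2\le C\|T\|_0^2\|Z\|_0^2$. Summing over an orthonormal basis of $H_*$ in either argument and using (10),
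$$
\|\mathbb EE_i^*E_i\|_{\rm op}+\|\mathbb EE_iE_i^*\|_{\rm op}\le Cd/b_i .
$$
The same bound holds for $E_i'$. By independence,
$$
\mathbb EX_i^*X_i=w_i^2\,\mathbb E\{E_i'^*(\mathbb EE_iE_i^*)E_i'\}\preceq Cw_i^2(d/b_i)\,\mathbb EE_i'^*E_i' .
$$
By (7), $\sum_i\mathbb EX_i^*X_i$ has operator norm at most $Cmd^2/M^2\le Cd^2/M$ and trace at most $Cd^3/M$. The same holds for $\sum_i\mathbb EX_iX_i^*$.

Lemma 8(a) and (F3) give $\mathbb E\|E_i\|_{\rm HS}^q\le C_q(d^2/b_i)^{q/2}$, and likewise for $E_i'$. Hence $\mathbb E\|X_i\|_{\mathcal S_q}^q\le C_q(d^2/M)^q$. Apply (F4) with $q=4/\varrho$. Since $d\le M$ and $m\le M$,
$$
\mathbb E\Big\|\sum_iX_i\Big\|_{\rm op}^q\le C\{d(d^2/M)^{q/2}+m(d^2/M)^q\}\le C/M .
$$
In both cases (13) follows for large $C_3$.

*Step 3: inversion.* Call $j$ good if the deviations in (13) for $k=j$ and $k=0$ sum to at most $\delta$. Each $j$ is bad with probability at most $\delta/20$. By Markov's inequality, the bad sources have total weight at most $\delta$ with probability at least $19/20$.

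For good $j$ and small $\delta$, (12) shows that $\widehat\Xi_{jj}+J$ has an inverse of norm at most $C$. Also $\|\widehat\Xi_{j0}\|_{\rm op}\le C$, so a large enough $C_2$ leaves $\widehat R_j$ unchanged. Moreover,
$$
\widehat R_j-R_j=(\widehat\Xi_{jj}+J)^{-1}\{(\widehat\Xi_{j0}-\Xi_{j0})-(\widehat\Xi_{jj}-\Xi_{jj})R_j-JR_j\}.
$$
Since $\|Jx\|_*\le\sqrt\lambda\|x\|_H$, this gives $\|(\widehat R_j-R_j)T\|_*\le C\delta\|T\|_*+C\sqrt\lambda\|T\|_H$. For bad $j$, use $\|\widehat R_j-R_j\|_{\rm op}\le C$. Summing with weights $w_j$ proves the lemma. ∎

### B.4 Determinant moments

We now also condition on the two batches, so that the $\widehat R_j$ are fixed. Let $G_j$ be the Gram matrix of $\{g_{jl}:l\in S_j\}$ in $\langle\cdot,\cdot\rangle_j$, with determinant $1$ if $S_j$ is empty. Write $\Delta=A-A^{(0)}$ and $\bar\Psi(A)=\mathbb E\Psi(A)$.

**Lemma 11.** *(a) We have $c\le\det G_j\le C$. For all $A\in\mathcal C$ and $Z\in H$,*
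$$
\big|\mathbb E\widehat\psi_j(A,Z)+\det(G_j)\langle Q_jR_j\Delta,Z\rangle_j\big|\le C\delta\|\Delta\|_0\|Z\|_0 .
$$
*(b) With probability at least $19/20$, simultaneously for all $A\in\mathcal C$,*
$$
\|\Psi(A)-\bar\Psi(A)\|_*\le C\sqrt\lambda+\delta\|\Delta\|_* .
$$

**Proof.** (a) By Assumptions 1–3, the at most $s$ eigenvalues of $G_j$ lie in $[c,C]$.

In the determinant of Lemma 2, replace both $x_k$ and $u_k$ by $g_{jl_k}$ for every $k\ge1$. By Lemma 9 and (5), these vectors have $\|\cdot\|_j$-norm at most $C$ and move by at most $C\delta$. Each term of the Leibniz expansion contains $R_j\Delta$ once and $Z$ once. The determinant therefore changes by at most $C\delta\|\Delta\|_0\|Z\|_0$.

In the new determinant, column operations replace $R_j\Delta$ by $Q_jR_j\Delta$. Column $0$ becomes $(\langle Q_jR_j\Delta,Z\rangle_j,0,\dots,0)^\top$, and the complementary minor is $\det G_j$.

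(b) We have $v_k(A)=v_k(A^{(0)})+\Delta Y_k$, where $Y_0=-F_0$ and $Y_k=D_{l_k}U_k$. Multilinearity in the columns gives
$$
\psi_j(A,Z)=\sum_{r=0}^{s+1}f_{jr}(\Delta,\dots,\Delta,Z).
$$
Here $f_{jr}(T_1,\dots,T_r,Z)$ is a sum over column sets $k_1<\dots<k_r$. Each summand is the determinant (3) at $A^{(0)}$ with $v_{k_i}$ replaced by $T_iY_{k_i}$.

Give the arguments $Z$ and $T_1$ the norm of $H_*$, and give $T_2,\dots,T_r$ the norm of $H_1$. By the Leibniz expansion, $f_{jr}$ is a sum of at most $C$ signed products. Each product has one factor for each observation, so its factors are independent. Each factor is a form $\varphi_v$ or $\chi_Y$ controlled by Lemma 8(b). Its last argument is either $Z$ or is fixed at some $u_{jl}$, where $\|u_{jl}\|_{H_1}\le C$.

The Hilbert–Schmidt norm of a product of forms in disjoint arguments is the product of their norms. In the expected squared norm, each argument in $H_*$ thus contributes a factor $Cd$, and every other argument contributes a constant. Hence
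$$
\mathbb E\|f_{j0}\|^2\le Cd,\qquad\mathbb E\|f_{jr}\|^2\le Cd^2\quad(r\ge1).
$$
Substituting $Z=\widehat R_jT$ multiplies these norms by at most $C_2$. Averaging over the independent blocks and sources, we get
$$
\langle\Psi(A)-\bar\Psi(A),T\rangle_*=\sum_{r=0}^{s+1}e_r(\Delta,\dots,\Delta,T),
$$
where the centred forms $e_r$ do not depend on $A$. Since $\sum_jw_j^2/b_j\le C/M$, (7) gives $\mathbb E\|e_0\|^2\le C\lambda$ and $\mathbb E\|e_r\|^2\le CM^{-\varrho}$ for $r\ge1$.

By Markov's inequality, these $s+2$ bounds hold without expectations, with larger constants, with probability at least $19/20$. On $\mathcal C$ we have $\|\Delta\|_{H_1}\le C$. Therefore $\|\Psi(A)-\bar\Psi(A)\|_*\le C\sqrt\lambda+CM^{-\varrho/2}\|\Delta\|_*$ for all $A\in\mathcal C$. Taking $C_3$ large proves (b). ∎

## C Verification of assumptions and examples

### C.1 Proof of Proposition 3

In this proof, constants depend on those in the hypothesis. Fix a source $j$ with forcing covariance $\Sigma$, and put $\mathcal O_{j\eta}T=T\Sigma(\Sigma+\eta)^{-1/2}$. Then $\|\mathcal O_{j\eta}T\|_{\rm HS}$ increases to $\|T\|_j$ as $\eta\downarrow0$.

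*Assumptions 1 and 3.* Our Assumption 3 is part of their Assumption 3. Their Assumption 1(b) states that $\|\mathcal O_{j\eta}K_{jl}T\|_{\rm HS}\le C\|T\|_0$ for $0<\eta\le1$. Letting $\eta\downarrow0$ gives the second bound in (5). The rest of Assumption 1 is in the hypothesis.

*Condition (R).* Their richness condition states that
$$
\sum_jw_j\min_{\operatorname{supp}h\subset S_j}\|\mathcal O_{j\eta}(R_jT-h\cdot g_j)\|_{\rm HS}^2\ge c\langle\Gamma_0^2(\Gamma_0+\eta)^{-1}T,T\rangle_H .
$$
The left side is at most $\mathcal I(T)$, and the right side tends to $c\|T\|_0^2$ as $\eta\downarrow0$.

*Assumption 2.* Let $G$ be the Gram matrix of the operators $\mathcal O_{j1}g_{jl}$, and let $S=S_j$. Their Assumption 2 bounds the nonzero coefficients from below. It also states that $G_{SS}\succeq\kappa^2I$ and that the absolute row sums of $G_{S^cS}G_{SS}^{-1}$ are at most $1-\alpha$.

The projection of $\mathcal O_{j1}(h\cdot g_j)$ onto the active span has coefficient vector $h_S+G_{SS}^{-1}G_{SS^c}h_{S^c}$. Its Euclidean norm is at most $\|h\cdot g_j\|_j/\kappa$. Hence
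$$
\|h_S\|_{\ell^1}\le(1-\alpha)\|h_{S^c}\|_{\ell^1}+\sqrt{s_j}\,\|h\cdot g_j\|_j/\kappa ,
$$
which gives our compatibility condition.

*Assumption 4.* The two target conditions are contained in their Assumption 4. For a source they assume $\|\langle F,w\rangle\|_{\psi_2}^2\le C\langle\Sigma w,w\rangle$. Summing this over $w=T^*e_k$, for an orthonormal basis $(e_k)$ of $V$, bounds the $\psi_1$-norm of $\|TF\|_V^2$ by $C\|T\|_j^2$.

Put $F_\eta=(\Sigma+\eta)^{-1/2}F$. Their Lemma 1 identifies $\xi$ with their transformed noise, and their Bernstein conditions at order two give $\mathbb E\|\xi\otimes F_\eta\|^2\le Cd_\eta$. They also bound by $Cd_\eta d_{\eta'}$ the expected squared Hilbert–Schmidt norm of the centred map $T\mapsto TD_lU\otimes F_{\eta'}$ on $H_\eta$. Now
$$
\langle v,ZF\rangle_V=\langle v\otimes F_\eta,Z(\Sigma+\eta)^{1/2}\rangle_{\rm HS},\qquad
\|Z(\Sigma+\eta)^{1/2}\|_{\rm HS}^2=\|Z\|_j^2+\eta\|Z\|_{\rm HS}^2\le C\|Z\|_{H_\eta}^2 .
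$$
These relations transfer the two bounds to $\varphi_\xi$ and $\chi_{D_lU}-\mathbb E\chi_{D_lU}$. Finally, $|\mathbb E\chi_{D_lU}(T,Z)|=|\langle K_{jl}T,Z\rangle_j|\le C\|T\|_0\|Z\|_0$. By (10), the mean has squared norm at most $Cd_\eta d_{\eta'}$. ∎

### C.2 Elliptic model

A multiplier $T$ with symbol $(a_k)$ satisfies $\|TF\|_V^2=\sum_k(1+|k|^2)^{-2\beta}|a_k|^2=\|T\|_0^2$ almost surely in every task. Counting lattice points gives Assumption 3.

Let $\ell_j(k)=1+|k|^2+\mathrm i\,\theta^{(j)}\cdot k$. For every $j\ge0$, the map $K_{jl}$ multiplies symbols by $\mathrm ik_l/\ell_j(k)$, which has modulus at most $1$. Since $\sum_k\ell_0(k)^{-2}<\infty$, Assumption 1 and (T) follow.

Almost surely, $\|TD_l\varepsilon\|_V\le\|T\|_0$. Also $\|\xi\|_V\le C$, because $\xi$ is obtained from $\varepsilon$ by the bounded multiplier $\ell_j/\ell_0$. This gives (G), and Assumption 4 follows from Lemma 8(a) and (10).

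The map $R_j$ multiplies symbols by $\ell_0/\ell_j$, whose modulus lies in $[c,1]$, and $g_{jl}=R_jg_{0l}$. The operators $g_{01}$ and $g_{02}$ are nonzero, and they are orthogonal in $\langle\cdot,\cdot\rangle_0$ by reflection symmetry. This gives Assumption 2. It also shows that $\|Q_jR_jT\|_j$ is comparable to the distance from $T$ to the span of $\{g_{0l}:l\in S_j\}$. The squared distances to two orthogonal lines sum to at least $\|T\|_0^2$, which gives (R).

### C.3 Block model

The operator $L_a$ is closed because its inverse is bounded. In both designs and in every task,
$$
\|T_{z,a}\|_j^2=z^2\sum_rr^{-2\beta-2}+\sum_rr^{-2\beta}a_r^2 ,
$$
so Assumption 3 holds. For all $j\ge0$ we have $K_{j1}T_{z,a}=T_{0,-ze_1}$ and $\|g_{j1}\|_j=1$. This gives Assumptions 1 and 2 and (T). Condition (G) holds because $D_l\varepsilon=0$.

Given $\iota$, the variable $\langle a,f\rangle$ is a Rademacher sum with variance at most $2\sum_rr^{-2\beta}a_r^2$, and $\|\Lambda f\|$ is bounded. The forcing is therefore sub-Gaussian, and Lemma 8(a) bounds $\chi_{D_lU}$.

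Here $\xi=\varepsilon$. Put $x_r=1/(1+\eta r^{2\beta})$. In the standard design, $\mathbb E\|\varphi_\xi\|_{H_\eta}^2=\sum_rx_r$. In design $k$ it equals $\sum_{r\ne k}x_r+kx_k$, which is at most $2\sum_rx_r$ because $x_r$ decreases. Thus Assumption 4 holds uniformly in $k$.

Finally, a source with coefficient zero has $Q_jR_j=I$. Condition (R) follows when such sources have total weight at least $1/4$.

## References

Angrist, J. D. and Krueger, A. B. (1995). Split-sample instrumental variables estimates of the return to schooling. *Journal of Business & Economic Statistics* 13, 225–235.

Bibaut, A., Kallus, N. and Lal, A. (2024). Nonparametric jackknife instrumental variable estimation and confounding robust surrogate indices. arXiv:2406.14140.

Bonhomme, S. (2012). Functional differencing. *Econometrica* 80, 1337–1385.

Bonhomme, S., Jochmans, K., Newey, W. K. and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

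Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chemlal, S., Germain, T., Flamary, R., Kostic, V. R. and Lounici, K. (2026). Multi-task learning of conditional mean operators: applications to dynamical systems and uncertainty quantification. arXiv:2609.35429.

Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *Journal of Machine Learning Research* 17(18), 1–40.

Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.

Junge, M. and Xu, Q. (2008). Noncommutative Burkholder/Rosenthal inequalities II: applications. *Israel Journal of Mathematics* 167, 227–282.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

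Li, T., Li, Z. and Tan, R. (2026). Instrumental transfer learning for solution operators. arXiv:2610.41262.

Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1679–1706.

van de Geer, S. and Bühlmann, P. (2009). On the conditions used to prove oracle results for the Lasso. *Electronic Journal of Statistics* 3, 1360–1392.

Weihs, A. and Schaeffer, H. (2026). Multiple neural operators achieve near-optimal rates for multi-task learning. arXiv:2605.22724.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 1981–2007.
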